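# Total variation locates edges at a nearly optimal rate from finitely many random seismic rays

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of total variation reconstructions from $m$ independent random ray integrals is studied for piecewise constant models on the sphere with disjoint closed $C^2$ edges. The earthquake density is assumed to lie between positive constants near the edges. Every edge point must be joined to a station by a ray that is nowhere tangent to an edge; two stations in general position suffice.

For exact data, with high probability and up to logarithmic factors, the $L^1$ error is $O(m^{-1})$, and edge positions read from cross sections have mean error $O(m^{-2})$. No method improves the second exponent uniformly over a $C^2$ neighbourhood of edges. The first exponent is sharp for total variation in an example. The upper bounds also hold for total generalized variation, and for total variation with random chords of a disc if no curved arc of an edge is algebraic. For models with monotone transition belts, and with stations and earthquakes spread over the sphere, an $L^1$ bound of order $m^{-3/4}$ up to logarithms is proven.

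## 1 Introduction

This paper has two goals. The first is to find how accurately a total variation (TV) reconstruction places a sharp edge when only $m$ ray integrals are known. The second is to decide whether another method could do substantially better.

In linearized ray tomography a model $u^*$ is observed through data $y\approx Ku^*$. Each of the $m$ components of $Ku$ is the integral of $u$ along a ray from an earthquake to a station. Loris and Verhoeven (2012) compared edge-preserving penalties $J$ for this problem on the sphere, in the formulations

$$\min_u\ \frac1{2m}\|Ku-y\|^2+\lambda J(u)\tag{1}$$

and

$$\min_u\ J(u)\quad\text{subject to}\quad\|Ku-y\|\le\sqrt m\,\epsilon .\tag{2}$$

Their penalties include TV (Rudin, Osher and Fatemi, 1992) and the total generalized variation (TGV) of Bredies, Kunisch and Pock (2010). They obtained sharp edges with TV, but cautioned that noise and a shortage of rays can put those edges in the wrong place.

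Counting unknowns suggests a resolution of $m^{-1/2}$, the diameter of a cell when the sphere is divided into $m$ cells. We show that TV does much better for piecewise constant models with disjoint closed $C^2$ edges, when the rays are random and satisfy a visibility condition. For exact data and up to logarithms, the root mean square width of the reconstructed edge is at most of order $m^{-1}$. Its position has mean error at most of order $m^{-2}$, which is the optimal exponent for this class.

Many error estimates for TV concern vanishing noise under a source condition (Burger and Osher, 2004; Chambolle et al., 2017; De Castro, Duval and Petit, 2024). Such a condition makes $u^*$ an exact minimizer, which cannot be expected for a general curved edge and finitely many rays. Holler and Wirth (2022) verify source conditions for axis-parallel edges, anisotropic TV and Fourier data. The compressed sensing bounds of Needell and Ward (2013) rest on a restricted isometry property, and recovery from random rays was examined numerically by Jørgensen and Sidky (2015). Alberti et al. (2023) prove wavelet recovery from finitely many complete projections, and ask what happens when the offset variable is sampled too. Katsevich (2020) analyses edge resolution for linear reconstructions from regular samples. We know of no earlier rate of the present kind for TV and finitely many scattered rays.

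The proof uses a dual field with quadratic decay away from the edges, as in Holler and Wirth (2022). Let $E$ be the associated Bregman distance. Up to a remainder of order $E$, a ray that crosses the edges sees $u-u^*$ only through finitely many amplitudes and one function on the edges. That function has variation $O(\sqrt E)$. Since it depends on one variable, its sampling error is about $\sqrt E/m$. This leads to $E\lesssim\sqrt E/m$, and hence to $E\lesssim m^{-2}$.

Section 2 states the results. Section 3 establishes the two properties of the ray geometry that are needed. Section 4 proves the main theorem, Section 5 treats smooth transitions, and Section 6 proves the lower bounds.

## 2 Accuracy of edge-preserving reconstructions

### 2.1 Models, rays and penalties

The domain $X$ is the unit sphere or the closed unit disc. A ray is a geodesic segment of length at most $\pi$, specified by its initial point, direction and length. For $u\in BV(X)$ we write

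$$Ru(\ell)=\int_\ell u\,ds,\qquad \mathrm{TV}(u)=\int_X|\nabla u|,$$

using the mean of the two one-sided traces of $u$ on $\ell$. The rays $\ell_1,\dots,\ell_m$ are independent with law $\mu$, and $Ku=(Ru(\ell_i))_i$. The mean and the empirical mean of a function $F$ of the ray are written $\mu F$ and $\mu_mF$. We put

$$D(u)=\mu_m|R(u-u^*)|,\qquad \delta=\frac{(\log m)^2}{m}.$$

The edge set $\Gamma$ is a nonempty finite union of disjoint simple closed $C^2$ curves in the interior of $X$. The model $u^*$ is constant on each component $\Omega_j$ of $X\setminus\Gamma$ and jumps across every curve. Let $d(x)=\operatorname{dist}(x,\Gamma)$.

Around the curves we fix disjoint *belts* with smooth coordinates $(t,\rho)\in\mathbb T\times[-1,1]$, where $\mathbb T=\mathbb R/\mathbb Z$. In each belt the edge is a graph $\rho=\gamma(t)$ with $|\gamma|<1/4$, and $u^*$ is larger above the graph. Such belts are obtained by moving a nearby smooth curve along a smooth transversal vector field. Integrals in these coordinates are summed over the belts.

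A ray is *transversal* if it is nowhere tangent to $\Gamma$, its endpoints included. We consider two geometries.

**(S)** $X$ is the sphere. A ray is the shortest arc between a station with law $\nu$ and an independent earthquake. On a neighbourhood of $\Gamma$ the earthquake law has a density between two positive constants. Every point of $\Gamma$ is joined to some point of $\operatorname{supp}\nu\setminus\Gamma$ by a transversal ray of length less than $\pi$.

**(P)** $X$ is the disc and the rays are chords. On the chords $x_1+\sigma x_2=p$ with $\sigma$ in some bounded open interval $\Sigma$, the law $\mu$ has a density in $(\sigma,p)$ between two positive constants. The set $\Gamma$ contains no algebraic arc other than straight segments.

The last condition in (S) holds if $\nu$ has full support. It also holds for almost every network of two stations (Section 3.1).

A penalty $J$ is *admissible* if there is a continuous $\beta:X\to(0,1]$, equal to $1$ near $\Gamma$, with

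$$\int_X\beta|\nabla u|\le J(u)\le\mathrm{TV}(u)\qquad\text{for all }u\in BV(X).\tag{3}$$

Then $J(u^*)=\mathrm{TV}(u^*)$. TV is admissible. On the sphere, so is the non-symmetric TGV penalty

$$J(u)=\inf_v\int_X|\nabla u-v|+\alpha\int_X|\nabla v|$$

for every $\alpha>0$, where $\nabla v$ is the covariant derivative. Indeed, the sphere carries no nonzero parallel field, so the Sobolev–Poincaré inequality gives $\|v\|_2\le C\int|\nabla v|$. Any $\beta$ with $\|\beta\|_2\le\alpha/C$ then satisfies (3).

Constants $c,C>0$ may depend on $u^*$, the belts, $\mu$ and $\beta$, but not on $m$ or $u$.

### 2.2 Error estimates

**Theorem 1.** *Assume (S) or (P), and let $J$ be admissible. For $m\ge C$, the following holds with probability at least $1-m^{-5}$. Every $u\in BV(X)$ with*

$$\eta:=\big(J(u)-J(u^*)\big)_++D(u)+\delta^2\le1\tag{4}$$

*satisfies*

$$\|u-u^*\|_1+\|u-u^*\|_2^2\le C\sqrt\eta\tag{5}$$

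*and*

$$\int_X d^2|\nabla u|+\int_X d\,|u-u^*|+\int_{\mathbb T}\Big|\int_{-1}^1(u-u^*)\,d\rho\Big|\,dt\le C\eta .\tag{6}$$

*Moreover, every $u\in BV(X)$ satisfies*

$$J(u)\ge J(u^*)-C\big(D(u)+\delta^2\big).\tag{7}$$

*In geometry (S), one constant $C$ serves for all edges in a small $C^2$ neighbourhood of $\gamma$.*

The edge position is read from cross sections as follows. Let $u_\pm$ be the means of $u$ over the strips $1/2<\pm\rho<1$ of a belt, and define $\gamma_u$ by

$$\int_{-1}^1u(t,\rho)\,d\rho=u_-\big(1+\gamma_u(t)\big)+u_+\big(1-\gamma_u(t)\big).\tag{8}$$

This rule uses only $u$ and the belt, and it gives $\gamma_{u^*}=\gamma$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\|Ku^*-y\|\le\sqrt m\,\epsilon$ with $\epsilon\le c$. Let $u$ be feasible for (2) with $J(u)\le J(u^*)$. Alternatively, let the functional (1) with $\lambda=\epsilon+\delta^2$ be no larger at $u$ than at $u^*$. On the event of Theorem 1,*

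$$\|u-u^*\|_1\le C(\delta+\sqrt\epsilon),\qquad\|\gamma_u-\gamma\|_{L^1(\mathbb T)}\le C(\delta^2+\epsilon).$$

*Proof.* In the constrained case $\eta\le2\epsilon+\delta^2$.

In the penalized case put $q=m^{-1/2}\|Ku-y\|$, so that $D(u)\le q+\epsilon$. By (7), $q^2\le\epsilon^2+C\lambda(q+\lambda)$, and so $q\le C\lambda$. Also $J(u)-J(u^*)\le\epsilon^2/(2\lambda)\le\lambda$. Hence $\eta\le C\lambda$.

The first bound is now (5). By (6), $|u_\pm-u^*_\pm|\le C\eta$. The second bound follows from (6) and (8), since $u^*_+>u^*_-$. ∎

The corollary covers all minimizers, but does not require that one exists.

The test model of Loris and Verhoeven (2012) has smooth transitions as well as sharp edges. The next result allows any mixture of monotone profiles.

**Theorem 2.** *On the sphere, let stations and earthquakes be independent, with densities between positive constants. Suppose that, in each of finitely many disjoint belts, $u^*$ is a bounded nondecreasing function of $\rho$ alone. Suppose also that $u^*$ is locally constant outside the sets $|\rho|\le1/4$. Put $\delta_1=m^{-3/4}(\log m)^4$. For $m\ge C$, with probability at least $1-m^{-5}$, every $u\in BV(X)$ with*

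$$\eta_1:=\big(\mathrm{TV}(u)-\mathrm{TV}(u^*)\big)_++D(u)+\delta_1^2\le1$$

*satisfies $\|u-u^*\|_1\le C\sqrt{\eta_1}$.*

### 2.3 Limits of resolution

**Theorem 3.** *Let the data be exact and $m$ large.*

*(a) Fix any ray law and any $C^2$ neighbourhood of an edge. For every estimator $\hat\gamma$, that neighbourhood contains an edge $\gamma$ for which $\|\hat\gamma-\gamma\|_{L^1(\mathbb T)}\ge cm^{-2}$ with probability at least $1/2$. Here $c$ depends on the neighbourhood.*

*(b) Let $u^*$ be the indicator of the northern hemisphere, with one station at the North Pole and uniform earthquakes. With probability at least $1/2$, every $u$ with*

$$Ku=Ku^*,\qquad\mathrm{TV}(u)\le\inf_{Kv=Ku^*}\mathrm{TV}(v)+cm^{-2}$$

*satisfies $\|u-u^*\|_1\ge c\,m^{-1}(\log m)^{-4}$.*

*(c) For any $m$ rays on the sphere and any reconstruction $\hat u$ that is affine in the data, the mean of $\|\hat u-u^*\|_2^2$ over all indicators $u^*$ of hemispheres is at least $cm^{-1/2}$.*

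*(d) Let $u^*$ be the indicator of $1/4<|x|<1/2$ in the disc, with uniform random chords. With probability at least $1/2$ there is a $v$ with $Kv=Ku^*$ and $\mathrm{TV}(v)\le\mathrm{TV}(u^*)-cm^{-3/2}$.*

Parts (a) and (b) show that both exponents of $m$ in Corollary 1 are sharp in geometry (S). For uniform stations and earthquakes, (5) bounds the squared error of TV by $C\delta$ for each hemisphere, with high probability. By (c), no linear method comes close to this. Part (d) violates (7), so the condition on algebraic arcs cannot simply be removed from (P).

## 3 Two properties of the ray geometries

A compact set $\mathcal T$ of transversal rays is *regular* if, for every $w>0$, the following sets have $\mu$-measure at most $Cw$:

- the rays of $\mathcal T$ that meet any given arc of $\Gamma$ of length $w$;
- the rays of $\mathcal T$ with an endpoint within distance $w$ of $\Gamma$.

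Finite unions of regular sets are regular. A smooth function $e$ is a *back-projection* if there is a bounded $\varphi$, vanishing outside a regular set, such that

$$\int_Xev=\int\varphi(\ell)\Big(\int_\ell v\,ds\Big)d\mu(\ell)$$

for all bounded Borel $v$. For $g\in L^1(\Gamma)$ and a vector $b=(b_j)$ we define, on transversal rays,

$$L(g,b)(\ell)=\sum_{x\in\ell\cap\Gamma}\frac{g(x)}{\sin\theta(x,\ell)}+\sum_jb_j\operatorname{length}(\ell\cap\Omega_j),\tag{9}$$

where $\theta$ is the crossing angle. This is the first-order effect on the data of moving the edges and changing the amplitudes.

**Proposition 1.** *Assume (S) or (P).*

*(i) There is a neighbourhood $U$ of $\Gamma$ such that every smooth function supported in $U$ is a $C^1(X)$ limit of back-projections.*

*(ii) There is a regular set $\mathcal T_0$ such that*

$$\|g\|_1+|b|\le C\int_{\mathcal T_0}|L(g,b)|\,d\mu\qquad\text{for all }g,b.\tag{10}$$

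### 3.1 Earthquakes and stations

Fix $x_0\in\Gamma$ and a station $s_0$ as in (S). Choose small closed discs $V$ about $s_0$ and $W$ about $x_0$, with $V\cap\Gamma=\emptyset$. All rays from $V$ to $W$ are then transversal, with lengths in a compact subset of $(0,\pi)$, and $\nu(V)>0$.

These rays form a regular set. Indeed, for a fixed station, those meeting an arc of length $w$ have directions in a set of measure $O(w)$. The $w$-neighbourhood of $\Gamma$ has area $O(w)$.

Use polar coordinates $(\varrho,\vartheta)$ about $s\in V$. The ray integral $Rv$ satisfies $\partial_\varrho Rv=v$. For smooth $e$ supported in $W$, therefore,

$$\int_Xev=-\iint\partial_\varrho(e\sin\varrho)\,Rv\,d\varrho\,d\vartheta .\tag{11}$$

Averaging over $s\in V$ shows that $e$ is a back-projection. A partition of unity proves (i).

For (ii), take $x\in\Gamma$ near $x_0$. Move the earthquake along the great circle from $s$ through $x$, to signed distance $\xi$ from $x$, with $|\xi|\le\xi_0$ small. On the two sides of $\xi=0$, the function $L(g,b)$ is affine in $\xi$. Its slopes are the values $b_j,b_{j'}$ of the adjacent regions, and its jump is $g(x)/\sin\theta$. By equivalence of norms in four dimensions,

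$$|g(x)|+|b_j|+|b_{j'}|\le C\int_{-\xi_0}^{\xi_0}|L(g,b)|\,d\xi .$$

By transversality, $(x,\xi)$ are local coordinates for the earthquake. Integrate over $x$ and $s$, and cover $\Gamma$ by finitely many such arcs. This proves (10). The same discs and constants work after a small $C^2$ change of $\Gamma$.

We also verify the claim about two stations. Map $(x,\xi)$ to the point at signed distance $\xi$ from $x$ on the great circle tangent to $\Gamma$ at $x$. This map is $C^1$, and its Jacobian is, up to sign, $\sin\xi$ times the geodesic curvature. By Sard's theorem, almost every point $s_1$ lies on only finitely many tangent circles, with nonzero curvature at every contact. Each of these circles meets $\Gamma$ in a finite set. Thus $s_1$ is joined by transversal rays to all but finitely many points of $\Gamma$.

Again by Sard's theorem, almost every great circle through a given point is nowhere tangent to $\Gamma$. So almost every $s_2$ serves the remaining points. This observation also covers station laws of full support.

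### 3.2 Chords of a disc

We first prove a uniqueness statement, by a moment argument in the spirit of Boman (2021). Let $h$ be a distribution of order at most one, supported in $X$. Suppose that its Radon transform vanishes on the open set of lines with $\sigma\in\Sigma$ that are not tangent to $\Gamma$. We claim that $h=0$.

Apply Sard's theorem to the normal direction of $\Gamma$. On a subinterval of $\Sigma$, the points of tangency are then $C^1$ functions $x^1(\sigma),\dots,x^n(\sigma)$, and the curvature is nonzero at each of them. Put $p_j=x^j_1+\sigma x^j_2$, so that $p_j'=x_2^j$.

Let $h_\sigma$ be the image of $h$ under $x\mapsto x_1+\sigma x_2$. It is supported in $\{p_j(\sigma)\}$, so it is annihilated by $\prod_j(p-p_j(\sigma))^2$. Its moments

$$M_k(\sigma)=\langle h,(x_1+\sigma x_2)^k\rangle$$

are polynomials in $\sigma$. The first $2n+1$ columns of the matrix $(M_{i+k}(\sigma))_{i,k\ge0}$ are dependent for each $\sigma$ in the subinterval. Their maximal minors vanish identically, so the columns are dependent over $\mathbb R(\sigma)$. Hence there is a nonzero polynomial $Q(\sigma,p)$ such that all moments of $Q(\sigma,\cdot)h_\sigma$ vanish. This means that $Q(\sigma,\cdot)h_\sigma=0$.

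If $h\ne0$, some $M_k$ is a nonzero polynomial, so $h_\sigma\neq0$ for all but finitely many $\sigma$. Consequently $\prod_jQ(\sigma,p_j(\sigma))=0$, and one $p_j$ is algebraic on a smaller interval. Then $x^j=(p_j-\sigma p_j',p_j')$ traces a curved algebraic arc, contrary to (P). This proves the claim.

Part (i) follows from the Hahn–Banach theorem, because a functional on $C^1(X)$ that annihilates all back-projections is such an $h$. Note that every compact set of transversal chords with $\sigma\in\Sigma$ is regular.

For (ii), choose a transversal chord with $\sigma\in\Sigma$ through a given $x_0\in\Gamma$. Parametrize nearby chords by $\sigma$ and by their crossing point $x$ near $x_0$. Every other crossing point has nonzero derivative with respect to $\sigma$.

Multiply (9) by $\sin\theta(x,\ell)$ and average in $\sigma$ against a smooth bump. The result is $g(x)$, plus an integral operator with continuous kernel applied to $g$, plus a term linear in $b$. Covering $\Gamma$ by finitely many arcs gives a regular set $\mathcal T$ and a compact operator $S$ with

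$$\|g\|_1+|b|\le C\int_{\mathcal T}|L(g,b)|\,d\mu+\|S(g,b)\|.$$

Suppose that (10) fails on every member of a sequence of compact sets exhausting the transversal chords with $\sigma\in\Sigma$. Then there are pairs $(g_k,b_k)$ of norm one with $L(g_k,b_k)\to0$ in $L^1$ on every such set. The last inequality makes a subsequence Cauchy. Its limit $(g,b)$ has norm one and satisfies $L(g,b)=0$.

On transversal chords, $L(g,b)$ is the Radon transform of the measure $g\,ds|_\Gamma+\sum_jb_j1_{\Omega_j}dx$. By the claim this measure is zero, a contradiction. This completes the proof of Proposition 1. ∎

## 4 Proof of Theorem 1

### 4.1 Sampling

A uniformly bounded class $\mathcal F$ of functions of the ray has *type* $(H,p)$ if the following holds. For any $2m$ rays and $m^{-2}\le s\le1$, its vectors of values can be covered by $\exp(Hs^{-p})$ balls of radius $s$ in the maximum norm.

Taking absolute values, positive parts, differences, or products with a fixed bounded function changes $H$ by at most a constant factor in the cases below. All our classes have Borel parametrizations, so the suprema that occur are measurable.

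The first lemma is a relative deviation bound of a kind familiar in learning theory; compare Anthony and Bartlett (2000).

**Lemma 1.** *Let $\mathcal F$ have type $(H,p)$, with $p\ge1$ and $\log m\le H\le m$. Let $0<\kappa\le1$. For $m\ge C_\kappa$, with probability at least $1-m^{-6}$,*

$$|\mu F-\mu_mF|\le\kappa\,\mu|F|+C_\kappa(H/m)^{1/p}\log m\qquad\text{for all }F\in\mathcal F.\tag{12}$$

*Proof.* We may assume $0\le F\le1$. Put $q=1+\kappa$ and $s_*=(H/m)^{1/p}$. For $s_*/4\le s\le1$ let

$$Z=m\sup_F\big[\mu(F>qs)-q\,\mu_m(F>s)\big].$$

By Jensen's inequality, $\mathbb Ee^{\kappa Z/4}$ does not decrease if $\mu$ is replaced by the empirical law of a second sample $\ell_1',\dots,\ell_m'$.

Condition on the unordered pairs $\{\ell_i,\ell_i'\}$. A cover of radius $\kappa s/2$ gives at most $\exp(C_\kappa Hs^{-p})$ subsets of the $2m$ rays. For each $F$, one of them lies between $\{F>qs\}$ and $\{F>s\}$. For a fixed subset, the independent orderings of the pairs contribute factors

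$$1,\qquad e^{-\kappa^2/4},\qquad\text{or}\qquad\tfrac12\big(e^{\kappa/4}+e^{-q\kappa/4}\big)$$

to the exponential moment. The last factor is at most $\exp(-\kappa^2/8+9\kappa^2/128)\le1$.

Thus $\mathbb Ee^{\kappa Z/4}\le\exp(C_\kappa Hs^{-p})$. It follows that $Z\le C_\kappa Hs^{-p}$, except with probability $m^{-8}$. The same argument applies with $\mu$ and $\mu_m$ interchanged.

Let $s_k=q^{-k}$, and let $n=O_\kappa(\log m)$ be the first index with $s_n\le s_*$. Pointwise,

$$F\le s_n+\sum_{k=1}^n\kappa s_k1_{\{F>s_k\}},\qquad\sum_{k=1}^n\kappa s_k1_{\{F>s_{k+1}\}}\le q^2F.$$

Since $s_k^{1-p}H/m\le Cs_*$, we obtain $\mu F\le q^3\mu_mF+C_\kappa s_*\log m$, and likewise with $\mu$ and $\mu_m$ interchanged. Replacing $\kappa$ by $\kappa/7$ gives (12). ∎

A *graph family* assigns to each ray a bounded number of triples $(I,\tau,a)$. Here $I\subset[-1,1]$ is an interval, and $\tau,a$ are uniformly bounded and uniformly Lipschitz on $I$. We require that the intersection of any two graphs $t=\tau(r)$ has a bounded number of components. The *kernels* of the family are

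$$k_{t,r}(\ell)=\sum_{(I,\tau,a)}a(r)\,1_I(r)\,1_{\{t<\tau(r)\}}.\tag{13}$$

**Lemma 2.** *The kernels of a graph family have type $(C\log m,1)$. The functions $\int k_{t,r}\,d\omega(t,r)$, where $\omega$ is a signed measure of total variation at most one, have type $(C\log^3m,4/3)$.*

*Proof.* Take $n$ graphs, together with the lines $r=\text{const}$ through their ends. By Euler's formula they divide the plane into $O(n^2)$ faces, edges and vertices. On each of these pieces the indicators in (13) are constant, so the kernel values are Lipschitz functions of $r$ alone. For $2m$ rays, $Cm^2/s$ points $(t,r)$ therefore represent all kernels to accuracy $s$. This proves the first assertion.

The second assertion is needed only for Theorem 2. It uses the following result of Matoušek, Welzl and Wernisch (1993). Suppose that any $n$ sets of a family divide the underlying space into $O(n^2)$ classes. Then the uniform measure on a finite multiset can be approximated to accuracy $s$, on all sets of the family, by the uniform measure on at most $Cs^{-4/3}\log^2(2/s)$ points. The Vapnik–Chervonenkis uniform law of large numbers extends this to arbitrary probability measures.

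By the count above, the result applies to the sets $\{r\in I',\ t<\tau(r)\}$, where $I'\subset I$ is an interval. Since $a$ is Lipschitz, each function $(t,r)\mapsto k_{t,r}(\ell)$ is an integral of indicators of such sets against a measure of bounded total variation.

Approximate the positive and negative parts of $\omega$ in this way, round their masses, and move each point to one of the $Cm^2/s$ representatives. The error is $O(s)$, and there are at most $\exp(Cs^{-4/3}\log^3m)$ outcomes. ∎

### 4.2 The Bregman distance

Until further notice $u$ is smooth. Put $r=\rho-\gamma(t)$, $\mathcal C=\{|r|\le1/2\}$ and $\mathbf n=\nabla r/|\nabla r|$. The derivative $\partial_t$ is taken at fixed $r$.

Choose a smooth $\zeta$ with $\zeta(0)=1$ and $0\le\zeta(r)\le1-r^2$ for $|r|\le1/2$. Take its support so small that the field $z=\zeta(r)\mathbf n$, extended by zero, is supported inside $\mathcal C\cap U\cap\{\beta=1\}$. Let $f=-\operatorname{div}z$. Then $\int fu^*=\mathrm{TV}(u^*)$. With $\Delta=\int\beta|\nabla u|-\mathrm{TV}(u^*)$, define

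$$E=\int_X\big(\beta|\nabla u|-z\cdot\nabla u\big)=\Delta-\int_Xf(u-u^*),\qquad A=\sqrt{E\,\mathrm{TV}(u)}.\tag{14}$$

The first integrand is nonnegative, and $E\le\sqrt2A$.

Let $\bar u_j$ be the mean of $u$ on $\Omega_j\setminus\{|r|\le1/4\}$. Put $h=u-\bar u_j$ on $\Omega_j$, and $b_j=\bar u_j-u^*|_{\Omega_j}$.

**Lemma 3.** *One has*

$$\int_Xd^2|\nabla u|+\int_{\mathcal C}\big(|\nabla u|-\mathbf n\cdot\nabla u\big)\le CE\tag{15}$$

*and*

$$\int_X|h|+\int_{\mathcal C}|\partial_tu|\le CA,\qquad\int_Xd\,|h|+\int_{\mathcal C}|r||\partial_tu|\le CE.\tag{16}$$

*Proof.* We have $\beta-|z|\ge cd^2$ everywhere. On $\mathcal C$ we also have $\beta|v|-z\cdot v\ge\frac\beta2(|v|-\mathbf n\cdot v)$ for every vector $v$. These two facts give (15).

Since $\partial_t$ is orthogonal to $\mathbf n$,

$$|\partial_tu|^2\le C|\nabla u|\big(|\nabla u|-\mathbf n\cdot\nabla u\big).\tag{17}$$

The Cauchy–Schwarz inequality gives both bounds on $\partial_tu$.

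Next, $\int d^k|h|\le C\int d^{k+1}|\nabla u|$ for $k=0,1$. On the connected domains $\Omega_j\setminus\{|r|\le1/4\}$ this is Poincaré's inequality. For $0<r<1/4<r'<1/2$, multiply

$$|h(t,r)|\le|h(t,r')|+\int_r^{1/2}|\partial_ru|$$

by $r^k$ and integrate in $t,r,r'$. Negative $r$ is treated in the same way. Now (15) and $\int d\,|\nabla u|\le CA$ give the bounds on $h$. ∎

### 4.3 Reduction to a function on the edges

Write $D=D(u)$.

**Lemma 4.** *Let $\mathcal T$ be regular. There is a smooth cutoff $\chi(r)$, equal to $1$ near $0$, with the following property. Define*

$$g(t)=|\nabla r(t,0)|^{-1}\int\chi(r)h(t,r)\,dr .$$

*Let $\varphi$ be bounded and vanish outside $\mathcal T$, and let $\kappa>0$. For large $m$, with probability at least $1-Cm^{-6}$, all smooth $u$ satisfy*

$$\int_{\mathcal T}|L(g,b)|\,d\mu\le C\big(D+E+\delta A+\delta|b|\big),\tag{18}$$

$$\big|\mu\big(\varphi R(u-u^*)\big)\big|\le\kappa E+C_{\kappa,\varphi}\big(D+\delta A+\delta|b|\big).\tag{19}$$

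*Proof.* All functions of the ray are set to zero outside $\mathcal T$.

*Near the edges.* By compactness there is an $r_1\in(0,1/2)$ such that $|dr/ds|\ge c$ along every ray of $\mathcal T$ wherever $|r|\le r_1$. Take $\chi$ supported in $(-r_1,r_1)$.

A ray meets this strip in a bounded number of arcs $t=\tau(r)$, $r\in I$, on which $ds=a(r)\,dr$. An end of $I$ is either $\pm r_1$ or the level of an endpoint of the ray. Because $\gamma$ is $C^2$, the functions $\tau$ and $a$ are uniformly Lipschitz. Lift each $\tau$ so that its values lie in a fixed interval $[1,T]$. Two geodesic segments intersect in at most two components, so these arcs form a graph family.

Let $\psi(t)$ be smooth, zero for $t\le0$ and one for $t\ge1$. The fundamental theorem of calculus gives

$$R(\chi h)=\int k_{t,r}\,d\omega,\qquad d\omega=\partial_t(\psi\chi h)\,dt\,dr\quad\text{on }[0,T]\times[-r_1,r_1].\tag{20}$$

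By (16), $\int d|\omega|\le CA$ and $\int|r|\,d|\omega|\le CE$. Since $a(0)=1/(|\nabla r|\sin\theta)$, the integral $\int k_{t,0}\,d\omega$ is exactly the first sum in (9).

We claim that $\mu|k_{t,r}-k_{t,0}|\le C|r|$. Discard the rays with an endpoint within $C|r|$ of $\Gamma$, and those that cross $\Gamma$ within $C|r|$ of the point with parameter $t$. By regularity they have measure $O(|r|)$. For every other ray, the indicators in (13) agree at the levels $r$ and $0$, and $|a(r)-a(0)|\le C|r|$. This proves the claim.

*Away from the edges.* By Lemma 3, the function $(1-\chi)h$ has $W^{1,1}$ norm at most $CE$. On the sphere, apply a partition of unity and central projections. On the disc, extend the function to a compactly supported one with comparable norm.

In both cases its ray integral becomes a finite sum of weighted integrals of compactly supported functions along straight segments. Each segment is a graph of slope at most one over one of the two axes. As in (20), $R((1-\chi)h)$ is therefore an integral of kernels of finitely many graph families, against a measure of total variation at most $CE$.

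*Sampling.* Write $L=L(g,b)$. Combining the two parts gives

$$R(u-u^*)=L+\int F\,d\tilde\omega(F),\qquad\int d|\tilde\omega|\le CA,\qquad\int\mu|F|\,d|\tilde\omega|\le CE.\tag{21}$$

Here $F$ ranges over a class of type $(C\log m,1)$ that does not depend on $u$.

By (16), $\|g\|_{W^{1,1}(\Gamma)}\le CA$. The class of all $L(g,b)$ with $\|g\|_{W^{1,1}}+|b|\le1$ also has type $(C\log m,1)$. Indeed, $2m$ rays of $\mathcal T$ cross $\Gamma$ at $O(m)$ points. Such a $g$ is uniformly within $s$ of a step function with $O(1/s)$ steps and values in $(s/2)\mathbb Z$. These step functions have at most $(Cm/s)^{C/s}$ restrictions to the crossing points.

Apply Lemma 1, with parameter $1/2$, to the absolute values of both classes. Then

$$\mu|L|\le2\mu_m|L|+C\delta(A+|b|),\qquad\mu_m|L|\le D+\int\mu_m|F|\,d|\tilde\omega|\le D+CE+C\delta A .$$

This proves (18).

Next apply Lemma 1, with a parameter $\kappa'$, to both classes multiplied by $\varphi$. By (21),

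$$\big|\mu\big(\varphi R(u-u^*)\big)\big|\le C_\varphi D+C_\varphi\kappa'\big(\mu|L|+E\big)+C_{\kappa',\varphi}\,\delta(A+|b|).$$

Insert (18) and choose $\kappa'$ small. This proves (19). ∎

### 4.4 End of the proof

Apply Lemma 4 to $\mathcal T_0$, and let $g$ be the corresponding function. For large $m$ the term $\delta|b|$ can be absorbed, so (10) and (18) give

$$\|g\|_1+|b|\le C(D+E+\delta A).\tag{22}$$

Put $\|e\|_*=\sup_X|e|+\sup_{\text{belts}}|\partial_\rho e|$. In $\int e\chi h$, replace $e$ and the area element by their values at $r=0$. By (16) the error is at most $C\|e\|_*E$. The same bound holds for $\int e(1-\chi)h$. With (22) we obtain

$$\Big|\int_Xe(u-u^*)\Big|\le C\|e\|_*\big(\|g\|_1+|b|+E\big)\le C_0\|e\|_*(D+E+\delta A).$$

The field $z$ is a smooth function of $t,\rho,\gamma(t),\gamma'(t)$. Hence $f$ and $\partial_\rho f$ are continuous. By mollification and Proposition 1(i), there is a back-projection $e_0$ with $\|f-e_0\|_*\le1/(4C_0)$. It does not depend on $m$.

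Apply the last inequality to $f-e_0$. Apply (19), with $\kappa=1/4$, to the function $\varphi$ and the regular set that belong to $e_0$. Then (14) gives

$$E\le\Delta+\tfrac12E+CD+C\delta\sqrt{E\,\mathrm{TV}(u)} .$$

By Young's inequality,

$$\tfrac14E\le\Delta+CD+C\delta^2\,\mathrm{TV}(u).\tag{23}$$

Since $\mathrm{TV}(u)\le C(1+\Delta_+)$ and $E\ge0$, this implies $\Delta\ge-C(D+\delta^2)$, which gives (7).

Now put $\eta'=\Delta_++D+\delta^2$ and assume $\eta'\le2$. Then (22) and (23) give

$$E+\|g\|_1+|b|\le C\eta',\qquad A\le C\sqrt{\eta'} .$$

Lemma 3 yields (6) and the $L^1$ bound in (5), with $\eta'$ in place of $\eta$.

For the $L^2$ bound let $w=(u-\max u^*)_+$. Because the first integrand in (14) is nonnegative,

$$\int\beta|\nabla w|\le E+\int fw\le C\sqrt{\eta'} .$$

Sobolev's inequality gives $\|w\|_2\le C\sqrt{\eta'}$. The part of $u$ below $\min u^*$ is treated in the same way. What remains of $u-u^*$ is bounded, so its squared $L^2$ norm is at most $C\|u-u^*\|_1$.

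Finally, let $u\in BV(X)$. Mollify it with a radial kernel, after reflection across the boundary in the case of the disc. The approximations converge in $L^2$, their ray integrals converge to the mean traces, and their variations converge against continuous weights. All estimates pass to the limit, and $\eta'\le\eta$ by (3).

In geometry (S), the regular sets and the constants of Lemmas 3 and 4 and of (10) can be kept under a small $C^2$ change of $\gamma$. The function $f$ then changes little in $\|\cdot\|_*$, so one $e_0$ serves for all nearby edges. This proves the last assertion of Theorem 1. ∎

## 5 Proof of Theorem 2

As before we may take $u$ smooth, and $\mathrm{TV}(u)\le C$. Put $r=\rho$, $\beta=1$ and $h=u-u^*$. This time let $0\le\zeta\le1$ be equal to $1$ for $|r|\le1/4$ and supported in $|r|<1/2$. Identity (14) and inequality (17) still hold, and they give

$$\int_{X\setminus\mathcal C}|\nabla u|\le E,\qquad\int_{\text{belts}}|\partial_tu|\le C\sqrt E .$$

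Cover $\{|r|\le3/4\}$ by finitely many small discs $W$. Pair each with a nearby disjoint disc $V$ of stations, so that the rays from $V$ to $W$ stay in the belt and satisfy $|dr/ds|\ge c$. Let $\mathcal T$ be the set of all these rays, and put $P=\int_{\mathcal T}|Rh|\,d\mu$. By (11) and a partition of unity,

$$\Big|\int_Xeh\Big|\le C\|e\|_{C^1}P\qquad\text{for }e\text{ supported in }\{|r|\le3/4\}.$$

Taking $e=f$ gives $E\le\Delta+CP$.

Let $h_w$ be the mollification of $h$ at a small scale $w$. By duality, the same inequality bounds the $L^1$ norm of $h_w$ on $\{|r|\le2/3\}$ by $CP/w$. Also $\|h-h_w\|_1\le Cw$. Optimize in $w$, and apply Poincaré's inequality on the components of $X\setminus\mathcal C$, on which $u^*$ is constant. This gives

$$\|h\|_1\le C\big(\sqrt P+P+E\big).$$

On $\mathcal T$, formula (20) holds on the whole belt without the cutoff $\chi$. The measure in it has total variation at most $C(\|h\|_1+\sqrt E)$. Lemma 1 and the second part of Lemma 2 now give

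$$P\le2D+C\delta_1\big(\|h\|_1+\sqrt E\big)\le2D+C\delta_1\big(\sqrt P+P+\sqrt{\Delta_+}\big).$$

Hence $P+E\le C\eta_1$, and so $\|h\|_1\le C\sqrt{\eta_1}$. ∎

## 6 Proof of Theorem 3

**(a)** We use the standard construction by independent bumps; see Korostelev and Tsybakov (1993). In the given neighbourhood choose a smooth edge that has an arc of nonzero geodesic curvature. On this arc add $n$ disjoint smooth bumps, of width comparable to $1/n$ and height $cn^{-2}$, with independent random signs. For small $c$, all these edges lie in the neighbourhood.

A ray lies in the zero set of a normalized affine function, which is linear in the case of the sphere. Its restriction $F$ to the arc is bounded in $C^3$. The curvature assumption gives $|F|+|F'|+|F''|\ge c$. So the set $\{|F|\le Cn^{-2}\}$ is covered by a bounded number of intervals of length $C/n$. Each ray therefore meets at most $C_1$ of the regions swept by the bumps.

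Take $n=\lceil2C_1m\rceil$. At least half of the bumps are then met by no ray. Reversing all their signs preserves the data and the distribution of the edge, and changes the edge by at least $cm^{-2}$ in $L^1$. Any estimator errs by at least half this amount on one of the two edges. Averaging over the signs proves (a).

**(b)** Let $t$ be longitude and $r$ latitude, and put $a=1/(4m)$. With probability at least $3/4$, no earthquake has $|r|\le a$. Geometry (S) holds, so we may also assume (23).

Suppose that $u$ violates the claim for a small $c$. We may take $u$ smooth, at the cost of doubling $c$. Indeed, the data of its mollifications converge, and can be corrected by smooth functions tending to zero, since $K(C^\infty)$ is finite-dimensional. We then have

$$E\le C\delta^2,\qquad e:=\|u-u^*\|_1\le Cc\,a^3/\delta^2 .$$

Let $Z=\{a/4\le|r|\le a/2\}$. Take a cutoff $\psi(r)$ equal to one on $Z$ and supported in $0<|r|<a$, with $|\psi'|\le C/a$. By (15) and integration by parts,

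$$\int_Z|\nabla u|\le CE+\int\psi\,\mathbf n\cdot\nabla u\le C(\delta^2+e/a).$$

By (17), $\int_Z|\partial_tu|\le C\delta^2+C\sqrt c\,a$. Also $e\le Cca$. For small $c$ and large $m$, each half of $Z$ therefore contains a parallel on which $|u-u^*|\le1/4$.

Between these two parallels let $w$ be $u$ truncated to $[1/3,2/3]$. Continue $w$ by $1/3$ to the south and by $2/3$ to the north. Then

$$\mathrm{TV}(u)=\mathrm{TV}(u-w)+\mathrm{TV}(w).$$

Put $w^\xi(t,r)=w(t,r-\xi)$ and $\tilde w=\frac12(w^{a/2}+w^{-a/2})$. The difference $\tilde w-w$ is supported in $|r|\le a$ and has zero integral along each meridian. So $u-w+\tilde w$ has the same data as $u$.

We have $\mathrm{TV}(w^\xi)=\iint W\,dt\,dr$, where $W=(\cos^2(r+\xi)\,w_r^2+w_t^2)^{1/2}$. For $|\xi|\le a/2$, wherever $W\ne0$,

$$\partial_\xi^2W=-\cos^2(r+\xi)\frac{w_r^2}{W}+\sin^2(r+\xi)\frac{w_r^2w_t^2}{W^3}\le-\frac{w_r^2}{2W}.$$

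Moreover $\iint w_r=2\pi/3$ and $\iint W\le C$. By Cauchy–Schwarz, $\partial_\xi^2\mathrm{TV}(w^\xi)\le-c'$, with $c'$ independent of $c$. Thus

$$\mathrm{TV}(u-w+\tilde w)\le\mathrm{TV}(u)-c'a^2/8.$$

For small $c$ this contradicts the near-minimality of $u$.

**(c)** This is the classical width argument. All reconstructions lie in an affine space of dimension at most $m$. The mean squared distance of a random hemisphere from that space is at least the sum of the eigenvalues of its covariance operator beyond the $m$ largest.

Let $P_l$ be the Legendre polynomial of degree $l$. By the Funk–Hecke formula, the eigenvalue on spherical harmonics of odd degree $l$ is proportional to $(\int_0^1P_l)^2\asymp l^{-3}$, with multiplicity $2l+1$. The sum is therefore at least $cm^{-1/2}$.

**(d)** Put $\Phi(\xi)=0$ for $\xi\le-1$, and

$$\Phi(\xi)=\frac1\pi\int_{-1}^\xi\frac{\max(1,s)^{-1/2}}{\sqrt{\xi-s}}\,ds\quad(\xi>-1),\qquad U_a(x)=\Phi\Big(\frac{1-|x|^2}a\Big).$$

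On $[-1,1]$ we have $\Phi(\xi)=\frac2\pi\sqrt{\xi+1}$. For $\xi>1$,

$$\pi\Phi'(\xi)=\frac1{\sqrt{\xi+1}}-\frac{\sqrt{\xi-1}}\xi\ge c\,\xi^{-5/2}.$$

So $U_a$ is radially nonincreasing.

By Abel's identity, the integral of $U_a$ along a line at distance $p$ from the origin is

$$\sqrt a\int_{-1}^{(1-p^2)/a}\max(1,s)^{-1/2}\,ds$$

if $p^2<1+a$, and zero otherwise. For $|p^2-1|\ge a$ this equals $2\sqrt{(1-p^2)_+}$, the value for the indicator of the unit disc. The TV of a compactly supported, radially nonincreasing function is $\pi$ times its integral along a line through the origin. Hence $\mathrm{TV}(U_a)=2\pi$.

Take $a=c/m$ and $v(x)=U_a(2x)-U_a(4x)$. With probability at least $1/2$, no chord has its distance from the origin in either of the two exceptional intervals. Then $Kv=Ku^*$.

The variations of the two terms of $v$ add up to $\mathrm{TV}(u^*)$. On $|x|<1/8$ their gradients point in the same direction, and each has length at least $ca^{3/2}|x|$. The cancellation in the difference gives $\mathrm{TV}(v)\le\mathrm{TV}(u^*)-ca^{3/2}$. ∎

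## 7 Conclusions

For piecewise constant models with disjoint closed $C^2$ edges, and for random rays in geometry (S) or (P), a TV reconstruction from $m$ exact data has $L^1$ error $O(m^{-1})$ and mean edge position error $O(m^{-2})$, up to logarithms and with high probability. In geometry (S) the same holds for TGV, and the second exponent is optimal among all methods. The proof uses only rays that are nowhere tangent to the edges.

The results concern linearized two-dimensional tomography and the continuous penalties. Corners, junctions and finite-difference versions of TV are not covered. The constants are not explicit, and in geometry (P) they may be very large when the range of directions is narrow. Noise is treated in the worst case, so the noise-free rates are guaranteed only for $\epsilon=O(\delta^2)$. No optimality is claimed for the logarithmic factors or for the exponent $3/4$ in Theorem 2.
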